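# Random incidence matrices: off the delta peaks, the integrated spectral density is analytic in the connectivity α ≠ 1 and smooth at α = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the limiting eigenvalue distribution $\rho_\alpha$ of the incidence (adjacency) matrix of a random graph with edge probability $\alpha/N$ depends on $\alpha$. Let $\lambda$ be any real number which is not the position of a delta peak, that is, not an eigenvalue of a finite tree. We prove that $\rho_\alpha((-\infty,\lambda])$ is real analytic in $\alpha$ on the whole range $\alpha>1$, and infinitely differentiable across the percolation threshold $\alpha=1$. So at such an energy neither classical nor quantum percolation shows up in any derivative of the eigenvalue count. Analyticity at the point $\alpha=1$ is left open. The main step is that, for these $\lambda$ and all $\alpha>1$, the cavity equation on the real line has a unique solution, which is nondegenerate. This follows from a complex structure on probability measures for which the cavity map is holomorphic.

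## 1 Introduction

A random graph of average connectivity $\alpha$ is the mean field model of a conductor with broken bonds. Three transitions are associated with it. A giant component appears at $\alpha=1$. Extended eigenvectors are predicted to appear near $\alpha=1.4$, and then to occupy a range of energies bounded by mobility edges [2, 3]. Finally, the weight of the eigenvalue $0$ is singular at $\alpha=e$.

Bauer and Golinelli [1] computed the moments of the spectral distribution $\rho_\alpha$. These are polynomials in $\alpha$, and show none of the transitions. Their paper closes by asking whether classical and quantum percolation nevertheless affect the global characteristics of $\rho_\alpha$. The basic such characteristic is the fraction of eigenvalues in an interval. Smooth moments do not make it smooth, as the singularity at $\alpha=e$ shows.

Much is now known for a fixed value of $\alpha$. The measure $\rho_\alpha$ is the average spectral measure of a Poisson Galton–Watson tree [4, 5]. Its atoms are the eigenvalues of finite trees, which are exactly the totally real algebraic integers [6, 7]. The transition at $\alpha=e$ was established in [8, 9]. There is a continuous part if and only if $\alpha>1$ [10], and Bordiga, Cipolloni and Salvi [11] have shown that the density is then positive almost everywhere. The tree itself has absolutely continuous spectrum for large $\alpha$ [12], while its binomial analogue has none just above the percolation threshold [13]. As for the dependence of the eigenvalue count on $\alpha\ge1$ at a general energy, we know of no earlier result beyond the Lipschitz bound given by interlacing.

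The density of states is generally expected to be noncritical at a mobility edge [14]. On trees, regularity in the energy has been proved for potentials close to the Cauchy law [15] and at strong disorder [16]. Uniqueness and Lipschitz estimates for the real cavity equation were obtained at large degree in [17]. These results use a random potential with a density, together with a small parameter. The random graph offers neither.

Our aim is to answer the question of [1] for the eigenvalue count, at every energy which is not a delta peak. The idea is that the cavity map acts holomorphically on the positive frequency half of a characteristic function. It also preserves probability measures, so Harnack's inequality bounds all its iterates, whether eigenvectors are localized or not. Holomorphic self-maps are a known tool for deterministic Dyson equations [18], and our construction of fixed points follows the theory of convex domains [19]. Here they are applied to the law of the cavity field.

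Section 2 states the results and reduces them to an equation for a real random variable. Section 3 shows that its solutions have positive densities, and Section 4 that they form a compact set. Section 5 proves uniqueness and analyticity for $\alpha>1$. Section 6 treats $\alpha=1$ by a separate argument.

## 2 The model

### 2.1 Definitions and results

Let $M$ be the adjacency matrix of the graph on $N$ vertices whose edges are present independently with probability $\alpha/N$. Its empirical eigenvalue distribution converges weakly in probability to $\rho_\alpha$.

Let $\mathbb H$ be the open upper half plane and $z\in\mathbb H$, with $\eta=\operatorname{Im}z$. Let $G=G(z)$ be the resolvent at the root of the Galton–Watson tree with Poisson($\alpha$) offspring. Then [5, 8]

$$\int\frac{d\rho_\alpha(x)}{x-z}=\mathbb E\,G,\qquad G\overset{d}{=}\frac{-1}{z+\sum_{i\le \mathrm{Poi}(\alpha)}G_i}. \tag{1}$$

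In equations of this kind all variables on the right are independent, and the $G_i$ are copies of $G$. Note that $|G|\le1/\eta$ and $\operatorname{Im}(-1/G)\ge\eta$.

Let $\mathcal A$ be the countable set of eigenvalues of finite trees. It is the set of atoms of $\rho_\alpha$ for every $\alpha>0$ [7, Theorem 3.3]. We put

$$F_\lambda(\alpha)=\rho_\alpha((-\infty,\lambda]).$$

**Theorem 1.** *Let $\lambda\in\mathbb R\setminus\mathcal A$. Then $F_\lambda$ is real analytic on $(0,1)$ and on $(1,\infty)$, and is of class $C^\infty$ on $(0,\infty)$.*

The condition on $\lambda$ cannot be dropped: $F_0=\frac12(1+\rho_\alpha\{0\})$ is not analytic at $\alpha=e$ [8, 9].

For $\alpha>1$ the theorem comes from the equation

$$X\overset{d}{=}\frac{-1}{\lambda+\sum_{i\le \mathrm{Poi}(\alpha)}X_i}. \tag{2}$$

A solution of (2) is a probability law on $\mathbb R$. It is always understood that denominators are almost surely nonzero.

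**Theorem 2.** *Let $\lambda\in\mathbb R\setminus\mathcal A$. For every $\alpha>1$, Eq. (2) has exactly one solution $\nu_\alpha$. The map $\alpha\mapsto\nu_\alpha$ is real analytic on $(1,\infty)$ in total variation norm, and*

$$F_\lambda'(\alpha)=B(\nu_\alpha,\nu_\alpha),\qquad B(\nu,\nu')=\frac12\iint_{xy>1}\operatorname{sgn}(x)\,d\nu(x)\,d\nu'(y). \tag{3}$$

From now on $\lambda\notin\mathcal A$ is fixed. In particular $\lambda\neq0$.

### 2.2 Adding an edge

For $z\in\mathbb H$ let $f_z(x)=-\frac1\pi\arg(x-z)$ and $F_z(\alpha)=\int f_z\,d\rho_\alpha$. Arguments are principal values. We have

$$|f_z(x)-\mathbf 1_{x\le\operatorname{Re}z}|\le\min\big(1,\ \eta/|x-\operatorname{Re}z|\big), \tag{4}$$

so $F_{\lambda+i\eta}\to F_\lambda$ pointwise as $\eta\to0$. We claim that

$$F_z(\alpha_1)-F_z(\alpha_0)=\int_{\alpha_0}^{\alpha_1}D(\alpha,z)\,d\alpha,\qquad D(\alpha,z)=-\frac1{2\pi}\,\mathbb E\arg(1-G_1G_2). \tag{5}$$

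Let $M_t$ be $M$ with its entries $(1,2)$ and $(2,1)$ set to $t$. Differentiation of the Bernoulli weights gives

$$\frac{d}{d\alpha}\frac{\mathbb E\operatorname{Tr}f_z(M)}N=\frac{N-1}{2N}\,\mathbb E\operatorname{Tr}\big[f_z(M_1)-f_z(M_0)\big]=-\frac{N-1}{\pi N}\,\mathbb E\operatorname{Im}\int_0^1(M_t-z)^{-1}_{12}\,dt .$$

The neighborhoods of vertices 1 and 2 converge to two independent trees. So the corresponding $2\times2$ block of $(M_0-z)^{-1}$ converges in law to $\operatorname{diag}(G_1,G_2)$. The integrand is bounded by $1/\eta$ and converges in law to $-tG_1G_2/(1-t^2G_1G_2)$, whose integral is $\frac12\log(1-G_1G_2)$. This proves (5).

### 2.3 From complex to real variables

We use the classical Cauchy averaging of a complex cavity field (see e.g. [20]). For $w\in\overline{\mathbb H}=\mathbb H\cup\mathbb R$, let $C_w$ be the Cauchy law with center $\operatorname{Re}w$ and width $\operatorname{Im}w$. It is $\delta_w$ when $w$ is real. We write $m=C_i$. For a law $\mu$ on $\overline{\mathbb H}$ put

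$$\mu^\flat=\int C_w\,d\mu(w).$$

The map $\mu\mapsto\mu^\flat$ is weakly continuous. It commutes with convolution and with the push-forward $J$ by $w\mapsto-1/w$. Hence it sends a solution of (2) with values in $\overline{\mathbb H}$ to a real solution.

The function $-\frac1{2\pi}\arg(1-ww')$ is bounded and harmonic in each variable on $\mathbb H^2$. Its boundary values are $\frac12\operatorname{sgn}(x)\mathbf 1_{xy>1}$. So, if $\mu_z$ is the law of $G(z)$,

$$D(\alpha,z)=B(\mu_z^\flat,\mu_z^\flat). \tag{6}$$

### 2.4 Finite trees

For a finite rooted tree $T$, the resolvent $G_T(\lambda)$ at the root is a ratio of characteristic polynomials of forests. It is therefore finite and nonzero. Let $\mathcal F$ be the set of these values. If $x_1,\dots,x_n\in\mathcal F$, with $n\ge0$, then $-1/(\lambda+\sum x_i)\in\mathcal F$.

The contribution of finite trees to the law of the resolvent is

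$$\nu_f=\sum_T\frac{\alpha^{|T|-1}e^{-\alpha|T|}}{|\mathrm{Aut}(T)|}\,\delta_{G_T(\lambda)}.$$

Here $\sum_{|T|=n}1/|\mathrm{Aut}(T)|=n^{n-1}/n!\le e^n$, and $\alpha e^{1-\alpha}<1$ for $\alpha\ne1$. So $\nu_f$ is real analytic in total variation for $\alpha\neq1$. For $\alpha<1$, $F_\lambda$ is a series with the same weights and bounded coefficients. This proves Theorem 1 on $(0,1)$.

Until the end of Section 5 we take $\alpha>1$. The mass of $\nu_f$ is the extinction probability $q$, which is analytic in $\alpha$. It satisfies $q=e^{-\beta}$ with $\beta=\alpha(1-q)$.

Iterating (2) $n$ times expresses $X$ through $n$ generations of the tree, and gives $G_T(\lambda)$ if the tree dies earlier. Every solution thus has the form $\nu=\nu_f+(1-q)\sigma$, with $\sigma$ a probability law. Let $\kappa$ be the law of $\lambda$ plus the sum of the points of a Poisson process of intensity $\alpha\nu_f$. It is purely atomic. Then (2) is equivalent to

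$$\sigma=\Phi(\sigma):=J\Big(\kappa*\sum_{k\ge1}p_k\,\sigma^{*k}\Big),\qquad p_k=\frac{\beta^k}{k!\,(e^\beta-1)}. \tag{7}$$

## 3 Regularity of real solutions

We regard $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ as a circle, on which $m$ is the uniform measure. This section proves the following.

**Proposition 3.** *Every solution of (7) has a density with respect to $m$ which is lower semicontinuous on $\hat{\mathbb R}$ and bounded below by a positive constant.*

Li's Fourier decay theorem [21] and an irrational rotation were applied to this equation in [11], for fixed $\alpha$ and almost every energy. We use the same two tools. But we need every solution at every $\alpha$, so the moment condition in Li's theorem is not available in advance.

### 3.1 Atoms

We consider a slightly more general equation for a real variable $Y$ of law $\sigma$:

$$Y\overset d=\frac{-1}{W+Y_1+\dots+Y_k}. \tag{8}$$

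Here $k$ is a Poisson variable conditioned to be positive. The real variable $W$ has at least two atoms, and each of its atoms is an atom of $\kappa$. Eq. (7) is of this form, since $\kappa$ has atoms at $\lambda-j/\lambda$ for $j=0,1,2,\dots$

Put $s=W+Y_2+\dots+Y_k$ and $g_s(x)=-1/(s+x)$. Then (8) reads $\sigma=\mathbb E[g_s\sigma]$.

Let $a\ne b$ be atoms of $W$, hence of $s$. *No probability measure on $\hat{\mathbb R}$ is invariant under both $g_a$ and $g_b$.* Indeed $g_a^{-1}g_b$ is a nontrivial translation, which preserves only $\delta_\infty$, whereas $g_a(\infty)=0$.

**Lemma 4.** *Let $\omega$ be a finite measure on $\hat{\mathbb R}$ and $O$ a countable set. Suppose that for every $x\notin O$ we have $g_s^{-1}x\notin O$ almost surely, and $\omega\{x\}\le\mathbb E\,\omega\{g_s^{-1}x\}$. Then $\omega$ has no atom outside $O$.*

*Proof.* Otherwise the heaviest atoms outside $O$ form a finite set stable under $g_a^{-1}$ and $g_b^{-1}$. The uniform measure on this set is invariant, which is impossible. ∎

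Taking $O=\emptyset$ shows that $\sigma$ has no atoms. So the atoms of $s$ are atoms of $\kappa$. For $y\in\mathcal F\cup\{0\}$, all atoms of the variable $g_sy$ then lie in $\mathcal F$. Consequently $O=\mathcal F\cup\{0\}$ satisfies the first hypothesis of the lemma. This set does not contain $\infty$.

### 3.2 Tails when $W$ is bounded

**Lemma 5.** *If $|W|\le R$, every solution $\sigma$ of (8) has a finite moment of some positive order.*

*Proof.* Put $\langle x\rangle=\sqrt{1+x^2}$, and let $d(x,y)=|x-y|/(\langle x\rangle\langle y\rangle)$ be the chordal distance. For a positive measure $\tau$ define

$$\|\tau\|_r^2=\iint e^{-d(x,y)/r}\,d\tau(x)\,d\tau(y).$$

The kernel is positive definite, so $\|\cdot\|_r$ obeys the triangle inequality. It increases with $\tau$ and with $r$. Since $x\mapsto-1/x$ is an isometry,

$$\|g_s\tau\|_r\le\|\tau\|_{\Lambda^2r}\quad\text{if }\ \langle s+x\rangle\le\Lambda\langle x\rangle\ \text{ for }\tau\text{-almost every }x. \tag{9}$$

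As $\sigma(|x|>1/r)\le e\|\sigma\|_r$, it suffices to prove that $\|\sigma\|_r=O(r^\epsilon)$ for some $\epsilon>0$.

Suppose not. For each $n$, maximize $r^{-1/n}\|\sigma\|_r$ over $[\delta,\infty)$ with $\delta$ small enough. This gives $r_n\to0$ such that, with $c_n=\|\sigma\|_{r_n}$,

$$\|\sigma\|_{Kr_n}\le K^{1/n}c_n\qquad\text{for all }K\ge1. \tag{10}$$

In particular $c_n\ge r_n^{1/n}\|\sigma\|_1$. So the probability measures $c_n^{-2}e^{-d(x,y)/r_n}d\sigma(x)d\sigma(y)$ concentrate on the diagonal. Along a subsequence they converge to a measure on the diagonal, which we regard as a probability $\omega$ on $\hat{\mathbb R}$.

For $V$ open, $A$ closed and $K\ge1$ fixed, we have

$$\omega(V)^{1/2}\le\liminf c_n^{-1}\|\sigma|_V\|_{r_n},\qquad \limsup c_n^{-1}\|\sigma|_A\|_{Kr_n}\le\omega(A)^{1/2}. \tag{11}$$

For the second inequality, note that $\|\sigma|_A\|^2_{Kr_n}-\|\sigma|_A\|^2_{r_n}\le\|\sigma\|^2_{Kr_n}-c_n^2=o(c_n^2)$.

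Let first $0\notin\overline V$. Then $\sigma|_V\le\mathbb E[g_s(\sigma|_{g_s^{-1}\overline V})]$. On $g_s^{-1}\overline V$ the quantity $|s+x|$ is bounded independently of $s$. By (9), (11) and Fatou's lemma, with domination from (10), we get $\omega(V)^{1/2}\le\mathbb E\,[\omega(g_s^{-1}\overline V)^{1/2}]$. Shrink $V$ to a closed set, and then use inner regularity. This yields

$$\omega(A)^{1/2}\le\mathbb E\,\big[\omega(g_s^{-1}A)^{1/2}\big]\qquad\text{for every Borel set }A\not\ni0. \tag{12}$$

By Jensen's inequality and Lemma 4 with $O=\mathcal F\cup\{0\}$, we obtain $\omega\{\infty\}=0$.

Now let $V=(-\delta,\delta)$. Singling out the largest of the $|Y_i|$ in (8) gives $\sigma|_V\le\mathbb E[k\,g_s(\sigma|_A)]$, where

$$A=\Big\{x:\ |x|\ge|Y_i|\text{ for }2\le i\le k,\quad |x|\ge(\delta^{-1}-R)/k\Big\}.$$

On $A$, (9) applies with $\Lambda=R+k$. The same limit, now dominated by $k(R+k)^2$, gives

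$$\omega\{0\}^{1/2}\le\mathbb E\Big[k\;\omega\big(|x|\ge(\delta^{-1}-R)/k\big)^{1/2}\Big].$$

The right side tends to $0$ with $\delta$, because $\omega\{\infty\}=0$.

So $\omega\{0\}=0$, and (12) holds for all Borel sets. Jensen's inequality gives $\omega\le\mathbb E[g_s\omega]$. Both sides have mass one, so they are equal. Equality in Jensen's inequality then gives $\omega(g_s^{-1}A)=\omega(A)$ almost surely. Thus $\omega$ is invariant under $g_a$ and $g_b$, a contradiction. ∎

### 3.3 Absolute continuity

Let $\sigma$ solve (7). We extract from it a piece which solves (8) with bounded $W$.

Let $\mathcal K$ be the convex, weakly compact set of measures $0\le\tau\le\sigma$ of mass $|\tau|\ge\frac12$. Let $0\le\psi\le1$ be continuous, compactly supported, and equal to 1 on a large interval. With $\exp_*$ denoting the convolution exponential, put

$$\kappa_\tau=\psi\cdot\big(\kappa*\exp_*(\beta(\sigma-\tau))\big),\qquad\Theta(\tau)=\frac{J\big(\kappa_\tau*(\exp_*(\beta\tau)-\delta_0)\big)}{e^\beta-1}.$$

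Then $\Theta(\tau)\le\Phi(\sigma)=\sigma$. Without the factor $\psi$, the mass of $\Theta(\tau)$ would be at least $(e^\beta-e^{\beta/2})/(e^\beta-1)>\frac12$. The factor $\psi$ removes at most $\int(1-\psi)\,d(\kappa*\exp_*(\beta\sigma))$, which we can make as small as we like.

So $\Theta$ maps $\mathcal K$ into itself. It is weakly continuous, and has a fixed point $\tau$ by the Schauder–Tychonoff theorem.

The law $\tau/|\tau|$ solves (8) with Poisson parameter $\beta|\tau|$ and with $W$ of law $\kappa_\tau/|\kappa_\tau|$. This $W$ is bounded. It meets our conditions on atoms, since the atomic part of $\kappa_\tau$ is $\psi\kappa$. By Lemma 5, the corresponding variable $s$ has a moment of positive order.

We now use the following case of [21, Theorem 1.5]; see also [11, Lemma 4.1].

> Let $g$ be a random element of $SL_2(\mathbb R)$ with $\mathbb E\|g\|^\epsilon<\infty$ for some $\epsilon>0$, whose support generates a Zariski dense subgroup. Let $\tau$ be a stationary measure for $g$ on $\hat{\mathbb R}$. For every $\varphi\in C_c^\infty(\mathbb R)$, the Fourier transform of $\varphi\tau$ is $O(|t|^{-c})$ for some $c>0$.

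The matrix of $g_s$ has norm at most $1+|s|$. The group contains the nontrivial upper and lower unipotent matrices $g_a^{-1}g_b$ and $g_bg_a^{-1}$, so it is Zariski dense. Choose $0\le\varphi\le1$ with $\varphi\tau\ne0$. Then $(\varphi\tau)^{*k}$ has a square integrable density for large $k$.

By (7), the mass $y$ of the singular part of $\sigma$ is therefore less than 1. A convolution is absolutely continuous as soon as one factor is, so (7) also gives $y\le\sum p_ky^k$. This forces $y=0$.

### 3.4 A lower bound

Consider the finite measures which are countable sums of measures with nonnegative continuous densities on $\hat{\mathbb R}$. They have lower semicontinuous densities. This class is stable under Möbius maps and convergent sums. It contains the convolution of any two nonnegative integrable functions, as one sees by cutting both into bounded pieces of compact support.

Write (7) as $\sigma=\mathcal L_0\sigma+\sigma_2$, where

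$$\mathcal L_0h=p_1J(\kappa*h)=p_1\sum_a\kappa\{a\}\,g_ah,$$

and $\sigma_2$ collects the terms $k\ge2$. Then $\sigma_2$ is in the class. Since $p_1<1$, so is $\sigma=\sum_{j\geq0}\mathcal L_0^j\sigma_2$. In particular $\sigma\ge c\,m$ on some open arc $I$, with $c>0$.

There is a $j\ge0$ such that $a=\lambda-j/\lambda$ satisfies $|a|<2$. One takes $j=0$ if $|\lambda|<2$, and otherwise the steps have length at most $\frac12$. The map $g_a$ is then conjugate to a rotation. It has infinite order, because $g_a^n(0)\in\mathcal F$ for $n\ge1$ while $0\notin\mathcal F$. So finitely many arcs $g_a^nI$, $n\ge0$, cover the circle. Since $\sigma\ge(p_1\kappa\{a\})^n\,g_a^n\sigma$, Proposition 3 follows. ∎

## 4 Tightness

In this section we show that the cavity field cannot escape to infinity. Salez [22] used mass transport to relate spectral atoms to finite subtrees. We need an argument of this type which detects arbitrarily slow divergences.

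### 4.1 A mass transport argument

**Proposition 6.** *Let $\alpha_n\to\alpha>1$. Let $V^{(n)}$ be random variables in $\overline{\mathbb H}$ which tend to $0$ in probability, with $\mathbb P(\operatorname{Im}V^{(n)}>0)>0$. Let $\mu_n$ be a law on $\overline{\mathbb H}$ solving*

$$G\overset d=\frac{-1}{\lambda+V^{(n)}+\sum_{i\le\mathrm{Poi}(\alpha_n)}G_i}. \tag{13}$$

*Then the sequence $(\mu_n)$ is tight.*

*Proof.* We drop the index $n$. Take a Poisson Galton–Watson tree with root $o$ and independent potentials $V_x$. By (13) and Kolmogorov's theorem, its edges carry messages of law $\mu$, directed towards $o$, such that the marked subtrees of the children are independent copies of the whole and

$$G_{x\to y}=-\Big(\lambda+V_x+\sum_{w\sim x,\ w\ne y}G_{w\to x}\Big)^{-1}.$$

The same formula defines the messages directed away from $o$.

By the Poisson property, the tree seen from an edge at $o$ consists of two independent copies of the rooted marked tree, joined by that edge. This description is symmetric in the two endpoints. Hence all messages are almost surely well defined, and the marked tree is unimodular [23, Proposition 2.2].

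For every neighbor $y$ of $x$ we have

$$Z_x:=\lambda+V_x+\sum_{w\sim x}G_{w\to x}=G_{y\to x}-1/G_{x\to y},$$

and $-1/Z_o$ has law $\mu$. Almost surely every infinite branch contains a vertex with $\operatorname{Im}V>0$. So on an infinite tree all $\operatorname{Im}Z_x$ are positive, and we define

$$t_{xy}=\frac{\operatorname{Im}G_{y\to x}}{\operatorname{Im}Z_x}.$$

On a finite tree we put $t_{xy}=0$. In both cases $\sum_{y}t_{xy}\le1$. With $c=|G_{x\to y}G_{y\to x}|^2$, a direct computation on an infinite tree gives $t_{yx}=c(1-t_{xy})/[c(1-t_{xy})+t_{xy}]$. Hence

$$t_{xy}+t_{yx}\ge\min(1,c). \tag{14}$$

*Passage to the limit.* Regard $V_x$, $Z_x$ and the messages as marks in the Riemann sphere. Add as marks the $t_{xy}$, the indicators of $\operatorname{Re}G_{x\to y}\ge0$, and the indicator that the tree is infinite. Along a subsequence the marked trees converge locally in law to a unimodular marked tree. By Skorokhod's theorem we may assume that the convergence is almost sure. The survival probability is continuous in $\alpha$, so the approximating trees are eventually infinite whenever the limit is infinite.

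Let $S$ be the set of vertices with $Z_x\to0$. If tightness fails, we can choose the subsequence so that $\gamma=\mathbb P(o\in S)>0$.

Call an edge *active* if its endpoints can be named $x,y$ in such a way that $x\in S$ and $\lim G_{y\to x}\ne0$. In that case $Z_x/G_{y\to x}\to0$, that is, $G_{x\to y}G_{y\to x}\to1$. It follows that $Z_y=(G_{x\to y}G_{y\to x}-1)/G_{y\to x}\to0$. So active edges join vertices of $S$.

Suppose that a component $C$ of $S$, for the active edges, is finite. All messages entering $C$ tend to 0. By Gaussian elimination, $-1/Z_x$ for $x\in C$ is a diagonal entry of the inverse of a matrix tending to $M_C-\lambda$, where $M_C$ is the adjacency matrix of $C$. This limit is invertible because $\lambda\notin\mathcal A$, which contradicts $Z_x\to0$.

So all components are infinite. An infinite unimodular graph has mean degree at least 2 [23, Theorem 6.1]. By unimodularity and (14), the limiting marks satisfy

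$$\mathbb E\sum_{y:\ oy\text{ active}}t_{oy}=\frac12\,\mathbb E\sum_{y:\ oy\text{ active}}(t_{oy}+t_{yo})\ge\gamma .$$

Since $\sum_yt_{oy}\le1$, there is no room for any other edge at a root in $S$. By unimodularity, almost surely,

$$t_{xy}=0\quad\text{whenever $x\in S$ and $xy$ is inactive}. \tag{15}$$

*The contradiction.* The messages entering $o$ are independent, and each tends to $\infty$ with probability $\gamma$. So with positive probability $o$ has exactly two neighbors $x,y$, whose messages $a=G_{x\to o}$ and $b=G_{y\to o}$ tend to $\infty$ within the same closed quadrant.

On this event $Z_o\to\infty$, while $G_{o\to x}$ and $G_{o\to y}$ tend to 0. Hence $x,y\in S$, $o\notin S$, and both edges are inactive. Put $u=\operatorname{Im}a/|a|^2$ and $v=\operatorname{Im}b/|b|^2$. The tree is infinite, so $u+v>0$. We have

$$\operatorname{Im}G_{o\to x}\ge(1-o(1))\,v,\qquad \operatorname{Im}Z_x=\operatorname{Im}G_{o\to x}+u .$$

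Thus $t_{xo}\ge(1-o(1))\,v/(u+v)$, and similarly $t_{yo}\ge(1-o(1))\,u/(u+v)$. In the limit $t_{xo}+t_{yo}\ge1$, contradicting (15). ∎

### 4.2 The set of solutions

**Corollary 7.** *The set of solutions of (2) is nonempty and weakly compact. As $\eta\to0$ the laws $\mu^\flat_{\lambda+i\eta}$ are tight, and their limit points solve (2).*

*Proof.* Any weak limit of solutions of (13) solves the limiting equation, since tightness prevents the denominator from acquiring an atom at 0. Taking $V^{(n)}=i\eta_n$ gives the second statement, and existence. For the same reason the set of solutions is closed.

It remains to show that any sequence $\nu_n$ of solutions is tight. By Proposition 3, $\nu_n\ge c_nm$ with $c_n>0$. So $\tilde\nu_n=\nu_n-c_nm+c_n\delta_i$ is a probability law with $\tilde\nu_n^\flat=\nu_n$. Put $\alpha_n=\alpha-\alpha/n$, and let $V^{(n)}$ be the sum of a Poisson($\alpha/n$) number of variables of law $\tilde\nu_n$.

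The set $\{\mu:\mu^\flat=\nu_n\}$ is nonempty, convex and closed. It is compact because $C_w(|x|\ge|w|)\ge\frac12$. By Section 2.3, the right side of (13) maps it continuously into itself. The denominator has no atom at 0, since its Cauchy average has none. So this set contains a solution $\mu_n$ of (13). By Proposition 6 the $\mu_n$ are tight, and so are the $\nu_n=\mu_n^\flat$. ∎

## 5 Connectivity $\alpha>1$

In this section we prove Theorem 2. We identify absolutely continuous measures with elements of the real space $L^1(\mathbb R)$, and write $L^1_0$ for the subspace of mass zero. The map $\Phi$ is an entire power series on $L^1$ and preserves the hyperplane of mass one. Spectra refer to complexified operators.

### 5.1 The linearized equation

At a solution $\sigma$, the derivative of $\Phi$ is $\mathcal L=\mathcal L_0+\mathcal L_1$. The operator $\mathcal L_0$ was defined in Section 3.4 and has norm $p_1<1$. The other one is

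$$\mathcal L_1h=J(f*h),\qquad f=\kappa*\sum_{k\ge2}kp_k\,\sigma^{*(k-1)}\in L^1 .$$

**Lemma 8.** *The essential spectral radius of $\mathcal L$ is at most $p_1$.*

*Proof.* Translation is continuous in $L^1$, so $\mathcal L_1$ maps bounded tight sets to relatively compact sets.

Fix $j\ge0$. The map $x\mapsto\mathcal L_0^j\mathcal L_1\delta_x$ extends to a weakly continuous map from $\hat{\mathbb R}$ to measures on $\hat{\mathbb R}$, with $\mathcal L_1\delta_\infty=\|f\|\delta_0$. None of these measures charges $\infty$. For finite $x$ they are absolutely continuous, and for $x=\infty$ the measure is carried by $\mathcal F\cup\{0\}$. By compactness they form a tight family on $\mathbb R$.

So $\mathcal L_0^j\mathcal L_1$ maps the unit ball to a tight set, and $\mathcal L_1\mathcal L_0^j\mathcal L_1$ is compact. Modulo compact operators, $\mathcal L^n$ therefore has norm at most $p_1^n+np_1^{n-1}\|\mathcal L_1\|$. ∎

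From now on $\mathcal L$ is restricted to $L^1_0$. By the lemma, every point of its spectrum of modulus at least 1 is an eigenvalue of its adjoint.

### 5.2 Holomorphic families of probability measures

Let $H^\infty$ be the space of bounded holomorphic functions on $\mathbb H$, identified with their boundary values. Let $\Omega\subset\mathbb C$ be a connected open set containing 0. We call a family $(\sigma_\zeta)_{\zeta\in\Omega}$ of absolutely continuous probability measures on $\mathbb R$ *holomorphic* if

$$\zeta\mapsto\int u\,d\sigma_\zeta\quad\text{is holomorphic for every }u\in H^\infty .$$

We need four properties of such families.

**(a) Stability.** *Convex combinations of holomorphic families, and their images under $\Phi$, are holomorphic.*

The space $H^\infty$ is preserved by composition with $x\mapsto-1/x$ and by averaging over real translations. For two holomorphic families, $\iint u(x+y)\,d\sigma_\zeta(x)\,d\sigma'_{\zeta'}(y)$ is therefore bounded and separately holomorphic in $\zeta$ and $\zeta'$. So it is jointly holomorphic, and we may put $\zeta'=\zeta$. This covers every operation in (7).

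**(b) Harnack bounds.** *For every $v\in L^\infty$ the function $\zeta\mapsto\int v\,d\sigma_\zeta$ is harmonic.*

Let $b(x)=(x-i)/(x+i)$. The claim holds for the trigonometric polynomials $v=\operatorname{Re}P(b)$, where $P$ is a polynomial. It is preserved by bounded pointwise limits, which gives all $v$.

In particular $\sigma_\zeta(A)$ is a nonnegative harmonic function for each Borel set $A$. Harnack's inequality gives $\sigma_\zeta\le C_K\sigma_0$ on each compact $K\subset\Omega$, with $C_K$ independent of the family. By the Poisson formula, $\zeta\mapsto\sigma_\zeta$ is smooth in $L^1$. Write $\dot\sigma$ for its derivative at 0 along the real axis. When $\Omega$ is the unit disc we have $|\dot\sigma|\le2\sigma_0$, so

$$\|\dot\sigma\|\le2. \tag{16}$$

**(c) Compactness.** *A sequence of holomorphic families with a common value $\sigma_0$ at 0 has a subsequence converging to a holomorphic family, weakly in $L^1$ and locally uniformly in $\zeta$. If the sequence converges on a nonempty open subset of $\Omega$, it converges on $\Omega$.*

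By (b), the densities with respect to $\sigma_0$ are locally uniformly bounded. We test them against a countable dense subset of $L^1(\sigma_0)$, and use compactness and unique continuation for harmonic functions.

**(d) Examples.** Let $P(0)=0$ and $h=\operatorname{Re}P(b)\,m$. Such elements $h$ are dense in $L^1_0$. For an absolutely continuous probability $\sigma$, the family

$$\sigma_\zeta=\sigma+\operatorname{Re}\big(\zeta\,\overline{P(b)}\big)\,m \tag{17}$$

is holomorphic on any domain where it is nonnegative. Indeed, the coefficient of $\bar\zeta$ in $\int u\,d\sigma_\zeta$ is $\frac12\int uP(b)\,dm=\frac12u(i)P(0)=0$.

For real $\zeta$ we have $\sigma_\zeta=\sigma+\zeta h$. If $\sigma$ is a solution, Proposition 3 shows that (17) is nonnegative on the unit disc once $P$ is multiplied by a small constant.

### 5.3 Uniqueness and stability

**Proposition 9.** *Eq. (7) has exactly one solution. At this solution the spectrum of $\mathcal L$ lies in the closed unit disc and does not contain 1.*

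*Proof.* There are four steps.

*Step 1: at every solution $\sigma$, the spectral radius of $\mathcal L$ is at most 1.*

Apply (16) to $\Phi^n(\sigma_\zeta)$, with $\sigma_\zeta$ given by (17). This shows that $\sup_n\|\mathcal L^nh\|<\infty$ for a dense set of $h$. An eigenvector of the adjoint with eigenvalue of modulus greater than 1 would vanish on this set. Lemma 8 concludes.

*Step 2: if 1 is in the spectrum at $\sigma$, there is a nonconstant holomorphic family of solutions on the unit disc with value $\sigma$ at 0.*

Take a nonzero real functional $\xi$ on $L^1_0$ with $\xi\mathcal L=\xi$, represented by an element of $L^\infty$. Take a family (17) on the unit disc with $\xi(h)\ne0$. For $0<r<1$, iterate the map

$$\tau\mapsto(1-r)\sigma_\zeta+r\,\Phi(\tau),$$

starting from $\sigma$. By (a), the iterates are holomorphic families with value $\sigma$ at 0.

By Step 1, $r\mathcal L$ has spectral radius less than 1. So for small $|\zeta|$ the map is a contraction of a small ball around $\sigma$ in the hyperplane of mass one, for an equivalent norm. The iterates converge for these $\zeta$, and by (c) they converge on the whole disc.

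The map $\Phi$ is weakly continuous on absolutely continuous laws. Hence the limit is a holomorphic family $\tau^r_\zeta$ satisfying

$$\tau^r_\zeta=(1-r)\sigma_\zeta+r\,\Phi(\tau^r_\zeta).$$

Differentiation at 0 gives $\dot\tau^r=(1-r)h+r\mathcal L\dot\tau^r$. Applying $\xi$, we find $\xi(\dot\tau^r)=\xi(h)$ for every $r$.

Now let $r\to1$ along a subsequence given by (c). The limit $\tau_\zeta$ consists of solutions, and $\xi(\dot\tau)=\xi(h)\neq0$.

*Step 3: there is a solution at which 1 is not in the spectrum.*

By Corollary 7, the weakly continuous functional

$$Q(\sigma)=\int_0^\infty\Big|\int e^{itx}d\sigma(x)\Big|^2e^{-t}\,dt$$

attains its maximum over the solutions, at some $\sigma$. For a holomorphic family, the inner integral is holomorphic in $\zeta$. If the family is nonconstant, the mean of $Q$ over a circle $|\zeta|=\frac12$ is therefore strictly larger than its value at 0. By Step 2, the spectrum at $\sigma$ does not contain 1.

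*Step 4: this solution is the only one.*

The map $\tilde\Phi=\frac12(\mathrm{Id}+\Phi)$ has the same fixed points as $\Phi$. By Steps 1 and 3, its derivative at $\sigma$ has spectral radius less than 1. So its iterates converge to $\sigma$ on an open neighborhood $U$ of $\sigma$ in the hyperplane.

Let $\sigma'$ be any solution. Its density is lower semicontinuous, so there is a trigonometric polynomial $a'$ with $a'm\le\sigma'$ and $\|\sigma'-a'm\|$ as small as we like. Choose a strictly positive trigonometric polynomial $a$, with the same mean as $a'$, such that $am$ is close to $\sigma$. With $h=(a-a')m$ we can thus arrange that $\sigma'+h\in U$ and $\sigma'+h\ge am$.

The densities of $\sigma'+\zeta h$ for $0\le\zeta\le1$ have a common positive lower bound. So (17) extends this segment to a holomorphic family $\sigma'_\zeta$ on a complex neighborhood of $[0,1]$. The families $\tilde\Phi^n(\sigma'_\zeta)$ equal $\sigma'$ at 0, and converge to $\sigma$ for $\zeta$ near 1. By (c) and unique continuation they converge to $\sigma$ everywhere. Hence $\sigma'=\sigma$. ∎

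### 5.4 Dependence on $\alpha$

By Section 2.4, $\Phi$ is jointly real analytic in $(\alpha,\sigma)\in(1,\infty)\times L^1$. Fix $\alpha_0>1$, with solution $\sigma_{\alpha_0}$. Since $1-\mathcal L$ is invertible on $L^1_0$, the implicit function theorem gives a real analytic curve of fixed points of mass one through $\sigma_{\alpha_0}$.

These fixed points are probability measures. Indeed, for $\alpha$ near $\alpha_0$, the map $\tilde\Phi$ is a contraction of a small ball around $\sigma_{\alpha_0}$ for an equivalent norm. Its fixed point is the limit of the probability measures $\tilde\Phi^n(\sigma_{\alpha_0})$. By Proposition 9 it is the solution $\sigma_\alpha$. So $\nu_\alpha=\nu_f+(1-q)\sigma_\alpha$ is real analytic in total variation.

By Corollary 7 and uniqueness, $\mu^\flat_{\lambda+i\eta}\to\nu_\alpha$ weakly. The kernel of $B$ is discontinuous only on the hyperbola $xy=1$, which $\nu_\alpha\otimes\nu_\alpha$ does not charge. Indeed $\sigma_\alpha$ has no atoms, and $G_T(\lambda)G_{T'}(\lambda)=1$ would make $\lambda$ an eigenvalue of the tree obtained by joining the roots of $T$ and $T'$.

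By (6), $D(\alpha,\lambda+i\eta)\to B(\nu_\alpha,\nu_\alpha)$ for every $\alpha>1$. Bounded convergence in (5) gives (3). Since $B$ is a bounded bilinear form, $F_\lambda$ is real analytic on $(1,\infty)$. This proves Theorem 2 and the analytic part of Theorem 1. ∎

## 6 The percolation threshold

As $\alpha\to1$ we have $p_1\to1$, and Lemma 8 degenerates. In this section we show directly that, for each $k$, $F_\lambda$ is $C^k$ on a neighborhood of 1. We approximate it exponentially well using trees of depth $n$.

Throughout, $z\in\mathbb H$ is close to $\lambda$ and $\ell=\log(1/\eta)$. Constants do not depend on $z$, $n$ or $\alpha\in[\frac12,2]$.

### 6.1 Truncated trees

Let $G^{(n)}$ be the resolvent at the root of the tree cut at depth $n$. Define $D_n(\alpha,z)$ as in (5), with $G^{(n)}$ in place of $G$.

**Lemma 10.** *There are $\delta_0>0$ and $0<\theta<1$ such that, for $|\alpha-1|\le\delta_0$ and $n\ge1$,*

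$$|D_n(\alpha,z)-D(\alpha,z)|\le C(\eta+\theta^n\ell).$$

The proof uses the transform underlying the integral equations of [4, 24], and an uncertainty principle in the spirit of [25].

*Proof.* Let $\mathfrak H=L^2((0,\infty),dt/t)$, and put $\tilde f(w)=\int_0^\infty e^{itw}f(t)\,dt$. By the Paley–Wiener theorem, $f\mapsto\tilde f$ is, up to a constant factor, unitary from $\mathfrak H$ onto the holomorphic functions on $\mathbb H$ which are square integrable for area. So the substitution $\tilde f(w)\mapsto w^{-2}\tilde f(-1/w)$ defines a unitary operator $\mathcal U$ on $\mathfrak H$. The identity

$$\frac1{w-1/x}=\frac1w+\frac1{w^2}\cdot\frac1{x-1/w}$$

shows that $\mathcal U(e^{itx}-e^{ity})=e^{-it/x}-e^{-it/y}$ for $x,y\in\mathbb H$.

Put $\phi_n(t)=\mathbb E\,e^{itG^{(n)}}$ and $\phi(t)=\mathbb E\,e^{itG}$. By (1),

$$\phi_{n+1}-\phi=\mathcal U\Big(e^{itz}\big(e^{\alpha(\phi_n-1)}-e^{\alpha(\phi-1)}\big)\Big). \tag{18}$$

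We have $|\phi_n-\phi|\le\min(2,2t/\eta)$, so (18) gives $\|\phi_1-\phi\|\le C\sqrt\ell$.

The root is a leaf with probability at least $e^{-\alpha}$, and then its resolvent is $-1/z$. Put $a=\operatorname{Re}(1/z)$, which stays in a compact subset of $\mathbb R\setminus\{0\}$. Since $\alpha e^{-\alpha}\ge\frac14$,

$$\alpha\operatorname{Re}(1-\phi_n)\ge\tfrac14\big(1-\operatorname{Re}e^{-it/z}\big)\ge\tfrac18(1-\cos at),$$

and the same holds for $\phi$. With $\chi(t)=\exp(-(1-\cos at)/16)$, the argument of $\mathcal U$ in (18) is thus bounded pointwise by $\alpha\chi^2|\phi_n-\phi|$. Therefore

$$\|\chi(\phi_{n+1}-\phi)\|\le\alpha\,\|\chi\,\mathcal U\chi\|\;\|\chi(\phi_n-\phi)\|,\qquad \|\phi_{n+1}-\phi\|\le\alpha\|\chi(\phi_n-\phi)\|. \tag{19}$$

We claim that $\|\chi\,\mathcal U\chi\|$ is bounded away from 1, uniformly in $a$. Otherwise there are parameters $a_j$ and unit vectors $f_j$ with $\|\chi\,\mathcal U\chi f_j\|\to1$. Then $\|\chi f_j\|\to1$, so $\|f_j-\chi f_j\|\to0$, and hence $\|\chi\,\mathcal Uf_j\|\to1$.

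Since $|1-e^{iat}|^2\le C(1-\chi^2)$, the transforms of $f_j$ and $\mathcal Uf_j$ are asymptotically invariant under translation by $a_j$. The half disc $\{|w|<1\}\cap\mathbb H$ has arbitrarily many disjoint translates by multiples of $a_j$. So the norms of both transforms on this half disc tend to 0. But the norm of $\widetilde{\mathcal Uf_j}$ on the half disc is the norm of $\tilde f_j$ on its complement. This contradicts $\|f_j\|=1$ and proves the claim.

For $\alpha$ close to 1, (19) now gives $\|\phi_n-\phi\|\le C\theta^n\sqrt\ell$ with $\theta<1$.

To compare $D_n$ and $D$, we replace one resolvent at a time. For $x,y\in\mathbb H$ we have $\arg(1-xy)=\arg(x-1/y)+\arg(-y)$, and here $\operatorname{Im}(-1/y)\ge\eta$. Frullani's formula $\log w-\log w'=\int_0^\infty(e^{itw'}-e^{itw})\,dt/t$ gives

$$|D_n-D|\le\int_0^\infty|\phi_n-\phi|\,e^{-\eta t}\,\frac{dt}t .$$

The range $t<\eta^2$ contributes at most $2\eta$. By the Cauchy–Schwarz inequality, the rest is at most $C\sqrt\ell\,\|\phi_n-\phi\|$. ∎

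### 6.2 Back to the real axis

Heavy delta peaks may lie extremely close to $\lambda$. But they cannot do so on both sides at once, by an integrality argument of the type used by Lück [26].

**Lemma 11.** *For every small $\eta$ there is a point $z=\lambda\pm\sqrt\eta+i\eta$ such that $|F_z(\alpha)-F_\lambda(\alpha)|\le C\ell^{-1/2}$ for all $\alpha\in[\frac12,2]$.*

*Proof.* Let $A$ be a symmetric integer matrix of size $N$, with eigenvalues $x_i$. The product of the nonzero numbers $x_i-x_j$ is a nonzero integer, being the product of the nonzero eigenvalues of $A\otimes1-1\otimes A$. So for $r<1$,

$$\#\{(i,j):0<|x_i-x_j|<r\}\,\log(1/r)\le\sum_{i,j}\log^+|x_i-x_j|\le2N\operatorname{Tr}A^2 .$$

Apply this to the disjoint union of two random graphs of equal size and connectivities $\alpha,\alpha'\le2$. The set $\{0<|x-y|<r\}$ is open, so in the limit

$$(\rho_\alpha\otimes\rho_{\alpha'})\{0<|x-y|<r\}\le C/\log(1/r).$$

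With $I_-=[\lambda-2\sqrt\eta,\lambda]$ and $I_+=(\lambda,\lambda+2\sqrt\eta]$, it follows that

$$\sup_\alpha\rho_\alpha(I_-)\cdot\sup_\alpha\rho_\alpha(I_+)\le C/\ell .$$

One of the two intervals therefore has mass at most $C\ell^{-1/2}$ for every $\alpha$. Take its midpoint as $\operatorname{Re}z$. Outside this interval, (4) gives $|f_z-\mathbf 1_{(-\infty,\lambda]}|\le\sqrt\eta$. ∎

### 6.3 Bounds for the derivatives

For large $n$, take $\ell=\theta^{-2n/3}$, and let $z_n$ be given by Lemma 11. Put

$$P_n(\alpha)=F_\lambda(1)+\int_1^\alpha D_n(\alpha',z_n)\,d\alpha' .$$

By (5) and Lemmas 10 and 11,

$$|F_\lambda-P_n|\le C\theta^{n/3}\qquad\text{for }|\alpha-1|\le\delta_0. \tag{20}$$

We now bound the derivatives of $P_n$ on $|\alpha-1|\le\delta$, where $0<\delta\le\delta_0$. The function $D_n$ is an average over pairs of trees of depth at most $n$, of a quantity bounded by $\frac12$ and independent of $\alpha$. A pair with $v$ vertices has probability $c\,\alpha^{v-2}e^{-\alpha v'}$, where $v'\le v$ counts the vertices of depth less than $n$. The $j$-th derivative of this weight is at most $(3v)^j$ times the weight.

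A Poisson variable of mean $x$ has $L^j$ norm at most $(1+\epsilon)x+C_{j,\epsilon}$, for any $\epsilon>0$. By induction on the generations, $\mathbb E\,v^j\le C_{j,\delta}(1+2\delta)^{jn}$. This justifies termwise differentiation and gives

$$\|P_n^{(j)}\|_\infty\le C_{j,\delta}(1+2\delta)^{jn}. \tag{21}$$

On a fixed interval one has the interpolation inequality

$$\|f^{(k)}\|_\infty\le C\big(\|f\|_\infty+\|f\|_\infty^{1/2}\|f^{(2k)}\|_\infty^{1/2}\big).$$

Applied to $f=P_{n+1}-P_n$, with (20) and (21), it yields

$$\|P_{n+1}^{(k)}-P_n^{(k)}\|_\infty\le C_{k,\delta}\,\theta^{n/6}(1+2\delta)^{kn}.$$

Given $k$, this is summable for $\delta$ small enough. So $F_\lambda$ is $C^k$ near 1. Since it is analytic at every other point, it is $C^\infty$ on $(0,\infty)$. This completes the proof of Theorem 1. ∎

## 7 Conclusion

We have studied the eigenvalue count of a sparse random graph as a function of the connectivity. At every energy $\lambda$ which is not an eigenvalue of a finite tree, our results are as follows.

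- For all $\alpha>1$, the real cavity equation has a unique solution, which is nondegenerate and analytic in $\alpha$. It determines the derivative of the eigenvalue count through (3).
- The eigenvalue count is real analytic for $\alpha>1$. Wherever the mobility edges lie in this range, they cause no singularity.
- The eigenvalue count is infinitely differentiable at $\alpha=1$, although $\rho_\alpha$ ceases to be purely atomic there.
- For $\lambda>0$, however small, $\rho_\alpha([-\lambda,\lambda])$ is analytic at $\alpha=e$. The singularity of the delta peak at 0 is thus cancelled exactly by the spectrum arbitrarily close to it.

Two questions are not settled here. The first is whether $F_\lambda$ is analytic at $\alpha=1$. If it is, the eigenvalue count at every connectivity is the analytic continuation of a sum over finite trees. The second is whether the pointwise density of the absolutely continuous part of $\rho_\alpha$ is as regular in $\alpha$ as the integrated density.
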